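# Reconstruction Does Not Make Graph Representations Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction GNNs apply a graph neural network (GNN) to the $k$-vertex induced subgraphs of a graph and aggregate the results. Known limits on their power restrict $k$, and so leave open whether the model becomes universal once it sees subgraphs of every size. We show that it does not, even with a higher-order GNN. For every $\kappa$, we construct non-isomorphic connected graphs of maximum degree three whose subgraphs can all be paired off so that the $\kappa$-dimensional Weisfeiler–Leman algorithm distinguishes no pair. This follows from a general theorem: for any representation compatible with graph substitution, aggregating over all subgraphs is universal only if the representation was universal already. The failure persists under edge deletions, node dropout, and any fixed depth of recursion. We further show that no amount of deletion simulates marking a single vertex. Finally, when subgraphs are sampled, even networks of linear order need exponentially many samples.

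## 1 Introduction

Message-passing GNNs distinguish no more graphs than the 1-dimensional Weisfeiler–Leman algorithm (1-WL) [10, 17]. Higher-order architectures reach the $\kappa$-dimensional version ($\kappa$-WL), but no fixed $\kappa$ distinguishes all graphs [3].

Cotta, Morris and Ribeiro [5] proposed another route, motivated by the reconstruction conjecture. Their $k$-Reconstruction GNN encodes each $k$-vertex induced subgraph, or *card*, with an ordinary GNN. Small cards supply subgraph counts, while large cards break the symmetries that confuse the GNN. No level of the WL hierarchy bounds the model that uses all card sizes. It is therefore a natural candidate for a most-expressive representation built from GNNs alone.

Classical constructions do not rule this out. The graphs of Cai, Fürer and Immerman [3] withstand the deletion of at most $\varepsilon n$ vertices. Those of Nýdl [13] withstand the deletion of at least $\varepsilon n$ vertices. These are different pairs of graphs, and a counterexample must defeat every card size with one pair.

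**Contributions.** We prove that deletion cannot remove all the blind spots of a representation. From two rooted graphs that it confuses in every context, we build two that remain confused after aggregating over all vertex and edge deletions (Theorem 1). The proof treats the representation as a black box.

It follows that Reconstruction GNNs of any fixed order are not universal, even on graphs of maximum degree three (Theorem 2). Next, we show that all deletions together do not simulate one marked vertex, so reconstruction over $\kappa$-WL never subsumes $(\kappa+1)$-WL (Theorem 3). Lastly, for the sampled model used in practice, we obtain a lower bound for orders linear in the graph size (Theorem 4). None of these results depends on the reconstruction conjecture.

### 1.1 Related work

**Deletion-based GNNs.** Vertex deletion also underlies DropGNN [14], and both vertex and edge deletion appear among the policies of [2]. Arvind, Köbler and Verbitsky [1] proved that $(n-1)$-Reconstruction GNNs recognize connectedness. The WL upper bounds of Frasca et al. [6] and Qian et al. [16] concern a fixed number of deleted or marked vertices. They give no limitation when that number is unrestricted.

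**Deleting versus marking.** Marking vertices is at least as powerful as deleting them [15, 18]. Papp and Wattenhofer [15] separated two marks from two deletions at the vertex level. Theorem 3 separates one mark from arbitrarily many deletions, at the graph level and in every dimension. In particular, it refutes the WL-deck separation conjecture of [4], which asserts that graphs distinguished by $(\kappa+1)$-WL have decks distinguished by $\kappa$-WL.

**Graphs with similar decks.** Nýdl [13] constructed, for every $q<1$, arbitrarily large non-isomorphic graphs with the same $\lfloor qn\rfloor$-deck. The construction closest to ours is that of Ivanov [8]. He attaches twin classes of consecutive sizes to a gadget that permits only even permutations. Most single deletions make two classes equal, which hides the parity. We use the same cancellation mechanism, with a family of graphs closed under taking subgraphs in place of the twin classes. We arrange this family in a parity gadget of degree three, in the spirit of [3], so that one argument covers every deletion.

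## 2 Preliminaries

**Notation and definitions.** Graphs are finite, simple and undirected, and $n=|V(G)|$. Vertices may carry finite sets of labels. A graph is *unattributed* if all these sets are empty. We write $G^v$ for $G$ with a fresh label added to $v$.

A *representation* $M$ is any isomorphism-invariant function on graphs. We write $M\preceq M'$ if $M'$ distinguishes every pair that $M$ does. A representation is *most-expressive*, or *universal*, on a class if it distinguishes all non-isomorphic members.

We denote the $\kappa$-WL equivalence class of $G$ by $\mathrm{WL}_\kappa(G)$, and the equivalence by $\equiv_\kappa$. Our indexing makes 1-WL color refinement, so $\kappa$-WL corresponds to counting logic with $\kappa+1$ variables [3].

**Reconstruction, deletion and marking.** For a representation $M$, define

$$
\begin{aligned}
\mathrm{Rec}_k(M)(G)&=\{\!\{M(G[S]) : S\subseteq V(G),\ |S|=k\}\!\},\\
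\mathrm{Del}(M)(G)&=\{\!\{(|S|,\,|D|,\,M(G[S]-D)) : S\subseteq V(G),\ D\subseteq E(G[S])\}\!\},\\
\mathrm{Mark}(M)(G)&=\{\!\{M(G^v): v\in V(G)\}\!\}.
\end{aligned}
$$

Every $k$-Reconstruction GNN is a function of $\mathrm{Rec}_k(\mathrm{WL}_1)$, whatever its depth, width and aggregator. The representation $\mathrm{Del}(M)$ determines $M$ and every $\mathrm{Rec}_k(M)$. A pair that it confuses therefore defeats any combination of these.

## 3 Blind Pairs

A *rooted graph* is a connected unattributed graph with a distinguished vertex, or the empty graph $\emptyset$. It is *subcubic* if all degrees are at most three and the root has degree at most two.

A *context* $(X,U)$ is a graph $X$, possibly attributed, with a set $U$ of at most one vertex. The graph $X\circ_U Y$ is the disjoint union of $X$ and the rooted graph $Y$, with the root joined to $U$.

**Definition 1.** Rooted graphs $Y,Y'$ are *interchangeable* for $M$, written $Y\approx Y'$, if they have equally many vertices and equally many edges, and
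$$M(X\circ_U Y)=M(X\circ_U Y')\quad\text{for every context }(X,U).$$
A *blind pair* of $M$ is a pair of interchangeable graphs that are not isomorphic as rooted graphs.

**Theorem 1 (Blind pairs persist under deletion and marking).** *Let $M$ have a blind pair $(A,B)$. Then $\mathrm{Del}(M)$ and $\mathrm{Mark}(M)$ each have a blind pair. If $A$ and $B$ are subcubic with $a$ vertices, the new pairs are subcubic with at most $2^{2^{O(a)}}$ and $O(a)$ vertices, respectively.*

**Idea of the construction.** List the proper rooted subgraphs of $A$ and $B$, up to interchangeability and by increasing size, as $Y_0,\dots,Y_{h-1}$. Arrange them in the pattern of a ruler, with $A$ first and $B$ in the middle. For $h=3$ the pattern is

$$A\ \ Y_0\ Y_1\ Y_0\ Y_2\ Y_0\ Y_1\ Y_0\ \ B\ \ Y_0\ Y_1\ Y_0\ Y_2\ Y_0\ Y_1\ Y_0 .$$

We attach these graphs to a frame with two terminals. Exchanging the halves of any aligned block extends to a symmetry of the frame that exchanges the terminals. No block of the intact word has equal halves, and rooting at the two terminals gives non-isomorphic graphs.

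To $M$, however, the halves of the whole word look equal, since $A\approx B$. A deletion inside an attached graph may spoil this, but it turns that graph into an earlier member of the list. We show that some block then has equal halves. Thus every deletion leaves a symmetry that hides the choice of root. The proof is in Appendix B.

Blind pairs exist under a natural assumption. A *module* is a vertex set whose members have the same neighbors outside it. Call $M$ *modular* if, whenever $M(Y)=M(Y')$ for unattributed graphs $Y,Y'$, these graphs have the same vertex and edge counts, and replacing a module that induces $Y$ by $Y'$ never changes the value of $M$. Every $\mathrm{WL}_\kappa$ is modular.

**Corollary 1.** *Let $M$ be modular. Then $\mathrm{Del}(M)$ is most-expressive on unattributed graphs if and only if $M$ is.*

## 4 Reconstruction Graph Neural Networks

We now apply Theorem 1 to networks bounded by the WL hierarchy. The proofs are in Appendix C.

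### 4.1 Expressive power

**Are Reconstruction GNNs universal when all card sizes are used?** They are not, and exponentially many graphs can receive the same representation.

**Theorem 2 (Reconstruction GNNs are not universal).** *Let $\kappa\ge1$, and let $M$ be obtained from $\mathrm{WL}_\kappa$ by finitely many applications of $\mathrm{Del}$ and $\mathrm{Mark}$, in any order. There is a constant $c$ such that, for every $n\ge c$, $M$ takes the same value on $2^{\lfloor n/c\rfloor}$ pairwise non-isomorphic, connected, unattributed $n$-vertex graphs of maximum degree three.*

*For $M=\mathrm{Del}(\mathrm{WL}_\kappa)$, one can take $c\le 2^{2^{O(\kappa)}}$. Hence this representation can be most-expressive on $n$-vertex graphs only if $\kappa=\Omega(\log\log n)$.*

The nested form covers two further models. DropGNN [14] aggregates the embeddings of each vertex over random deletions. Even with the exact distribution of these embeddings, it is bounded by $\mathrm{Mark}(\mathrm{Del}(\mathrm{WL}_1))$. The Full Reconstruction Neural Networks of [5] recurse through decks of decks, and are universal if the reconstruction conjecture holds. By Theorem 2, this recursion cannot be stopped at a fixed depth and completed by a network of fixed order.

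**Can many deletions simulate one mark?** Deleting a vertex and marking it both break symmetry, so one might expect further deletions to recover what the first one loses. They do not.

**Theorem 3 (One mark is not simulated by all deletions).** *For every $\kappa\ge1$, there are connected unattributed graphs of maximum degree at most four that $\mathrm{Mark}(\mathrm{WL}_\kappa)$ distinguishes and $\mathrm{Del}(\mathrm{WL}_\kappa)$ does not. In particular,*
$$\mathrm{WL}_{\kappa+1}\not\preceq\mathrm{Del}(\mathrm{WL}_\kappa).$$

Conversely, $\mathrm{Rec}_{\kappa+2}(\mathrm{WL}_1)$ counts cliques on $\kappa+2$ vertices, which $\kappa$-WL cannot do [12]. Reconstruction GNNs with all card sizes are therefore incomparable with $\kappa$-WL for every $\kappa\ge2$.

**Is deletion itself the obstacle?** On graphs of maximum degree three it is. Let $\mathrm{Flag}(M)(G)$ be the multiset of the values $M(G^S)$ over all $S\subseteq V(G)$, where $G^S$ gives all vertices of $S$ one common fresh label. This uses the same $2^n$ subsets as reconstruction but keeps every vertex. An elementary argument gives the following contrast with Theorem 2.

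**Proposition 1.** *$\mathrm{Flag}(\mathrm{WL}_3)$ is most-expressive on graphs of maximum degree three.*

### 4.2 Sampling cards

Theorem 2 gives exact equality of multisets, at the price of very large graphs. Implementations sample their cards [5], so approximate equality is enough to defeat them. In that setting, the classical graphs of [3] give a linear bound on the order. An analogous sampling obstruction for random vertex colors appears in [11].

**Theorem 4 (Sampling fails up to linear order).** *There is $\gamma>0$ such that, for all sufficiently large $n$ divisible by 20, there are non-isomorphic connected cubic $n$-vertex graphs $G,H$ with the following property. For every $\kappa\le\gamma n$ and every $k$, the distributions of the $\kappa$-WL class of a uniformly random $k$-card of $G$ and of $H$ have total variation distance at most $e^{-\gamma n}$.*

*Consequently, a procedure that sees the classes of $s$ uniformly sampled cards, of adaptively chosen sizes, distinguishes $G$ from $H$ with advantage at most $se^{-\gamma n}$.*

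The range of $\kappa$ is optimal up to a constant factor, since $n$-WL identifies every $n$-vertex graph.

## 5 Conclusions

Aggregating over subgraphs makes GNNs stronger, but cannot make any incomplete modular representation universal. This holds with every vertex and edge deletion available, and one marked vertex can reveal what all those deletions miss. These are worst-case results and do not conflict with the empirical gains reported in [5].

We leave two questions open. The first is whether $\Omega(\log\log n)$ in Theorem 2 can be improved. The second concerns cards that carry features computed on the intact graph, such as the original degrees. Our construction does not cover them, because such features tell a damaged $Y_i$ from an intact smaller one.

## Appendix A. More on the Weisfeiler–Leman algorithm

We write $(G,\bar u)$ for $G$ with the $i$-th entry of the tuple $\bar u$ given the $i$-th fresh label. When WL is run on a rooted graph, the root is labeled. WL *recognizes* a vertex property in two graphs if the property is the same function of the stable color in both. For example, 1-WL recognizes degrees, distances to a recognized set, and numbers of neighbors in a recognized set.

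We use four standard facts. They follow from the characterizations of $\equiv_\kappa$ by counting logic and by the bijective $(\kappa+1)$-pebble game [3, 7].

- **(W1)** If $G\equiv_{\kappa+t}H$, there is a bijection $\bar u\mapsto\bar u'$ from $V(G)^t$ to $V(H)^t$ with $(G,\bar u)\equiv_\kappa(H,\bar u')$. In particular, $\mathrm{Mark}(\mathrm{WL}_\kappa)\preceq\mathrm{WL}_{\kappa+1}$.
- **(W2)** Equivalence is preserved by forgetting labels, by adding recognized labels, and by passing to the subgraphs induced by a recognized set.
- **(W3)** Equivalence is preserved by making the same edge changes among individually labeled vertices, and by attaching the same graph to them in the same way. In particular, equivalent rooted graphs are interchangeable for $\mathrm{WL}_\kappa$.
- **(W4)** In a disjoint union of connected graphs with one labeled root each, the stable color of a root determines the $\kappa$-WL class of its component.

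For $\kappa\ge2$, (W4) holds because WL detects whether two vertices lie in the same component; see [9]. For $\kappa=1$, the root's color determines the colors in its component and the number $d_{ij}$ of neighbors of color $j$ of a vertex of color $i$. The class sizes $n_i$ follow from $n_id_{ij}=n_jd_{ji}$, since the root's class has size one.

**CFI graphs.** Take a connected cubic base graph on $N$ vertices. Replace each vertex $x$ by a gadget with six *outer* vertices $(x,e,i)$, for edges $e\ni x$ and $i\in\{0,1\}$, and four *inner* vertices. The inner vertices are the even-weight binary vectors $b$ indexed by the edges at $x$, and $b$ is adjacent to each $(x,e,b_e)$. For each base edge $e=xy$, add the two *links* $(x,e,i)(y,e,i)$.

Call the result $C$. Let $C^e$ be the graph in which the links of $e$ join $(x,e,i)$ to $(y,e,1-i)$ instead. Both graphs are connected and cubic, with $n=10N$ vertices.

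**Lemma 1 (Cai, Fürer and Immerman [3]).** *There is $\varepsilon>0$ such that, for all sufficiently large even $N$, some base graph (a cubic expander) gives $C\equiv_\kappa C^e$ for all $\kappa\le2\varepsilon n$. Moreover, $C\not\simeq C^e$. For any two base edges $e,f$, there is an isomorphism $C^e\to C^f$ preserving every outer pair $\{(x,g,0),(x,g,1)\}$.*

The graphs in [3] are colored, but non-isomorphism also holds without colors. The links are exactly the edges on no 6-cycle, so isomorphisms preserve links, gadgets and inner vertices. In $C$, one can choose an inner vertex from each gadget so that the union of their neighborhoods is closed under links. In $C^e$, adding the even-weight conditions modulo two shows that this is impossible.

**Lemma 2.** *There are non-isomorphic rooted graphs $A\equiv_\kappa B$ with $O(\kappa)$ vertices in which the root has degree two and all other vertices have degree three. They form a subcubic blind pair of $\mathrm{WL}_\kappa$.*

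*Proof.* Take $C\equiv_{\kappa+2}C^e$ from Lemma 1 and an edge $uv$ of $C$. By (W1), there is an edge $u'v'$ with $(C,u,v)\equiv_\kappa(C^e,u',v')$. Subdivide these two edges and make the new vertices the roots. The rooted graphs are equivalent and interchangeable by (W2) and (W3). Suppressing the roots recovers $C$ and $C^e$, so they are not isomorphic. ∎

## Appendix B. More on blind pairs

### B.1 Frames

**Definition 2.** The *frame* $F_d$ has two *terminals* $t^+,t^-$ and $2^d$ *sockets*, numbered from zero. The frame $F_1$ consists of two isolated vertices $t^+,t^-$, which are also its sockets 0 and 1.

To build $F_{d+1}$, take two copies $T,T'$ of $F_d$ and 18 new vertices:
$$c_j\ \ (j\in\mathbb Z_{12}),\qquad g_j\ \ (j\in\mathbb Z_6\setminus\{0,3\}),\qquad q_j\ \ (j\in\mathbb Z_3\setminus\{0\}).$$
Add the following edges:

1. the cycle edges $c_jc_{j+1}$;
2. the edges $c_jg_{j\bmod 6}$ and $g_jq_{j\bmod 3}$, for $3\nmid j$;
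3. edges from $c_0,c_3,c_6,c_9$ to $t^+(T),\,t^+(T'),\,t^-(T),\,t^-(T')$, respectively.

The new terminals are $t^+=q_1$ and $t^-=q_2$. The sockets are those of $T$ followed by those of $T'$.

For $d\ge2$, the frame is connected and has fewer than $10\cdot2^d$ vertices. Its terminals have degree two, its sockets degree one, and all its other vertices degree three.

Let $w=(w_0,\dots,w_{2^d-1})$ be a word of rooted graphs, with $d\ge2$. Form $F(w)$ by joining each socket $p$ to the root of a copy of $w_p$, called *slot* $p$. An empty slot adds nothing. Let $F^+(w)$ and $F^-(w)$ be this graph rooted at $t^+$ and at $t^-$. Both are subcubic if all $w_p$ are.

A *block* is an interval of socket numbers $[p,p+2^j)$ with $j\ge1$ and $2^j\mid p$.

**Lemma 3 (Equal halves give a symmetry).** *Suppose the two halves of $w$ on some block are equal as words. Then $F(w)$ has an automorphism that exchanges the terminals, maps the frame onto itself, and fixes the slots outside the block pointwise.*

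*Proof.* We show by induction that, for every block, some automorphism of $F_d$ exchanges the terminals, exchanges the two halves of the block in order, and fixes the other sockets. It then extends to the slots. The claim is clear for $F_1$.

In $F_{d+1}$, each map $j\mapsto3b-j$ on indices is an automorphism of the graph on the 18 new vertices, and it exchanges $q_1$ and $q_2$. We choose $b$ according to the block.

- If the block contains all sockets, use $j\mapsto3-j$ and exchange $T$ with $T'$.
- If it lies in $T$, use $j\mapsto6-j$, which exchanges $c_0,c_6$ and fixes $c_3,c_9$. Apply induction to $T$ and fix $T'$.
- If it lies in $T'$, use $j\mapsto-j$, apply induction to $T'$, and fix $T$. ∎

The *depth* of a vertex of $F(w)$ is its distance from $\{t^+,t^-\}$. In the top gadget, the $g_j$ have depth one, the $c_j$ with $3\nmid j$ depth two, and the remaining $c_j$ depth three. This pattern repeats with period four. The sockets are exactly the vertices of depth $4(d-1)$, and the slot vertices are exactly the deeper ones.

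**Lemma 4 (Distinct types separate the terminals).** *In $F^+(w)$ and $F^-(w)$, 1-WL recognizes depth. Suppose moreover that the sockets are labeled with types such that*

$$\text{in every block, the type of the first socket occurs only once.}\tag{$*$}$$

*Then 1-WL distinguishes the labeled graphs $F^+(w)$ and $F^-(w)$. In particular, if the rooted isomorphism types of the $w_p$ satisfy $(*)$, then $F^+(w)\not\simeq F^-(w)$ as unlabeled rooted graphs.*

*Proof.* The terminal other than the root has degree two, lies at distance five from the root, and has both neighbors at distance four. No other vertex has these properties. Indeed, the only other candidates are sockets and slot roots, and each of these has just one neighbor closer to the root. So 1-WL recognizes the pair of terminals, and hence depth.

We assign a *tag* to each terminal of each subframe. The tag of a socket is its type. In a gadget, let $a_0,a_1,a_2,a_3$ be the tags of the terminals joined to $c_0,c_3,c_6,c_9$, and put
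$$\operatorname{tag}(q_1)=\{(a_i,a_{i+1}):i\in\mathbb Z_4\},\qquad \operatorname{tag}(q_2)=\{(a_{i+1},a_i):i\in\mathbb Z_4\}.$$

Both formulas are instances of one local rule. From $q$, take two steps of increasing depth to a vertex $c$. The first entry of a pair is the tag found two further steps down from $c$. The second is the tag found by one step from $c$ at equal depth, followed by two steps down. Working upward from the sockets, we conclude that 1-WL recognizes tags.

We claim that the two terminals of every subframe have different tags. For a copy of $F_1$, this is $(*)$. For a larger subframe, induction gives $a_0\ne a_2$ and $a_1\ne a_3$. The type of its first socket occurs in $a_0$, possibly nested, and by $(*)$ it occurs in neither $a_1$ nor $a_3$. Thus $a_0\notin\{a_1,a_2,a_3\}$. The only pair beginning with $a_0$ is therefore $(a_0,a_1)$ in $\operatorname{tag}(q_1)$ and $(a_0,a_3)$ in $\operatorname{tag}(q_2)$. These differ, which proves the claim. Hence the two roots receive different colors.

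Finally, a rooted isomorphism $F^+(w)\to F^-(w)$ would preserve depth. It would map slots to slots and so preserve the labeling by isomorphism types, which we have just ruled out. ∎

### B.2 The ruler sequence

Let $\nu(p)$ be the exponent of 2 in $p$. Define $\rho$ on $\{0,\dots,2^d-1\}$ by $\rho(0)=d$ and $\rho(p)=\nu(p)$ for $p>0$. On a block of length $2^j$, the first value of $\rho$ is at least $j$ and all others are below $j$. Thus $\rho$ satisfies $(*)$. Lowering any of its entries, however, creates equal halves.

**Lemma 5.** *Let $\sigma\ne\rho$ be an integer sequence with $0\le\sigma(p)\le\rho(p)$ for all $p$. Then $\sigma$ has equal halves on some block.*

*Proof.* Among the positions where the sequences differ, choose $p$ with $\rho(p)$ least, and put $i=\sigma(p)$. Since $i<\rho(p)$, the interval $[p,p+2^{i+1})$ is a block. At its other positions $\rho$ is at most $i$, so there $\sigma=\rho$ by the choice of $p$. Both halves therefore read $i,\nu(1),\dots,\nu(2^i-1)$. ∎

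### B.3 Proof of Theorem 1

**The pair for $\mathrm{Del}(M)$.** A *piece* of a rooted graph is either $\emptyset$ or a connected subgraph, not necessarily induced, containing the root. Its *weight* is its number of vertices plus its number of edges. Interchangeable graphs have equal weight.

From the proper pieces of $A$ and $B$, choose one representative of each $\approx$-class. List them in order of nondecreasing weight as $Y_0=\emptyset,Y_1,\dots,Y_{h-1}$. Put $Y_h=B$ and $Y_{h+1}=A$. These $h+2$ rooted graphs are pairwise non-isomorphic. They also have two closure properties:

- **(a)** For $i\le h$, every piece of $Y_i$ is interchangeable with some $Y_j$, $j\le i$. Indeed, a proper piece of $Y_i$ is a proper piece of $A$ or $B$, and has smaller weight than $Y_i$.
- **(b)** Every piece of $A$ is interchangeable with some $Y_j$, $j\le h$. This includes $A$ itself, since $A\approx B$.

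Set $d=h+1$ and $w_p=Y_{\rho(p)}$. By Lemma 4, $F^+(w)\not\simeq F^-(w)$. The two have the same underlying graph, and hence the same vertex and edge counts.

Fix a context $(X,U)$, and let
$$G=X\circ_U F^+(w),\qquad H=X\circ_U F^-(w).$$
We must show that $\mathrm{Del}(M)(G)=\mathrm{Del}(M)(H)$.

Split each choice of $(S,D)$ into two parts. Its *internal part* $R$ consists of the deleted slot vertices and the edges of $D$ inside slots. Its *external part* consists of the deleted vertices of $X$ and the frame, and the edges of $D$ with an end in $X$ or the frame. The graphs $G$ and $H$ have the same possible internal parts. It suffices to show that, for each fixed $R$, the external parts contribute the same multiset in both graphs.

After deleting $R$, let $K_p$ be the component of slot $p$ that contains its root, or $\emptyset$ if there is none. The other surviving slot vertices form a graph $Q$ with no edges to the rest. By (a) and (b),
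$$K_p\approx Y_{\sigma(p)}\quad\text{for a sequence }\sigma\le\rho\text{ with }\sigma(0)\le h<\rho(0).$$
Let $w'_p=Y_{\sigma(p)}$. Replacing every $K_p$ by $w'_p$ turns $G-R$ and $H-R$ into
$$G'=(X\circ_U F^+(w'))\sqcup Q,\qquad H'=(X\circ_U F^-(w'))\sqcup Q.$$

Since $K_p$ is empty exactly when $w'_p$ is, the replacement preserves the available external parts. After any external part is deleted, each $K_p$ is either attached by its root to one vertex or detached altogether. Applying Definition 1 to one slot at a time shows that the replacement preserves the value of $M$. It also preserves the number of vertices. We may therefore compare $G'$ with $H'$.

By Lemma 5, $w'$ has equal halves on some block. Extend the automorphism from Lemma 3 by the identity on $X$ and $Q$. Because it exchanges the terminals, it is an isomorphism $G'\to H'$. It maps $X$ and the frame onto themselves. Hence it gives a bijection between external parts that preserves the numbers of deleted vertices and edges, and corresponding parts leave isomorphic graphs. The two multisets are equal, as required.

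If $A$ and $B$ are subcubic with $a$ vertices, then all their pieces are subcubic and $h\le2^{O(a)}$. So $F^\pm(w)$ are subcubic, with at most $2^{h+1}(a+10)\le2^{2^{O(a)}}$ vertices.

**The pair for $\mathrm{Mark}(M)$.** Obtain $A',B'$ from $A,B$ by adding a new root adjacent to the old one. Then $A'\approx B'$, and the four entries of $w=(A,B,A',B')$ are pairwise non-isomorphic. By Lemma 4, $F^+(w)\not\simeq F^-(w)$. Fix a context and define $G,H$ as before. Let $Z$ be the vertex set of the first two slots.

For a mark outside $Z$, replacing $A$ by $B$ in slot 0 preserves $M$. The resulting word is $(B,B,A',B')$. Lemma 3 gives an isomorphism between the two modified graphs, which restricts to a permutation $\varphi$ of the vertices outside $Z$. Thus $M(G^v)=M(H^{\varphi(v)})$ for all $v\notin Z$.

For a mark in $Z$, replace $A'$ by $B'$ in slot 2 instead. Lemma 3, applied to the last two slots, gives an isomorphism fixing $Z$ pointwise. Thus $M(G^v)=M(H^v)$ for all $v\in Z$.

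Together these give $\mathrm{Mark}(M)(G)=\mathrm{Mark}(M)(H)$. The new pair has $O(a)$ vertices, and is subcubic if $A$ and $B$ are. ∎

### B.4 Proof of Corollary 1

We first pass from rooted to unrooted graphs.

**Lemma 6.** *Let $(A,B)$ be a blind pair of $M$ with $a$ vertices each, let $t\ge1$, and let $n\ge(t+3)(a+1)$. Then $M$ takes the same value on $2^t$ pairwise non-isomorphic, connected, unattributed $n$-vertex graphs. If the pair is subcubic, these have maximum degree three.*

*Proof.* Take a path on $n-ta$ vertices. Choose $t$ consecutive vertices on it so that the two remaining tails have different lengths, both greater than $a$. Join each chosen vertex to the root of a copy of $A$ or of $B$. Interchangeability gives all $2^t$ graphs the same value of $M$.

The ends of the path are the only leaves at distance greater than $a$ from the vertices of degree at least three, and their two distances differ. An isomorphism between two of the graphs therefore fixes both ends, and the unique path between them. It must then match the attached rooted graphs position by position. ∎

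*Proof of Corollary 1.* If $M$ is most-expressive, so is $\mathrm{Del}(M)$, since $M\preceq\mathrm{Del}(M)$. Otherwise, take $Y\not\simeq Y'$ with $M(Y)=M(Y')$. Add to each a root adjacent to all its vertices. In every context, $Y$ and $Y'$ remain modules, so this is a blind pair. Apply Theorem 1 and Lemma 6. ∎

## Appendix C. More on Reconstruction GNNs

### C.1 Proof of Theorem 2

Start with the pair from Lemma 2, and apply Theorem 1 once for each occurrence of $\mathrm{Del}$ or $\mathrm{Mark}$. This gives a subcubic blind pair of $M$, say with $a$ vertices. Apply Lemma 6 with $c=4(a+1)$ and $t=\lfloor n/c\rfloor$. For $M=\mathrm{Del}(\mathrm{WL}_\kappa)$, Theorem 1 gives $a\le2^{2^{O(\kappa)}}$. ∎

### C.2 Proof of Theorem 3

We start with a blind pair that one mark separates.

**Lemma 7.** *There are rooted graphs $A\equiv_\kappa B$, of maximum degree at most four and with roots of degree two, and a vertex $v\in V(A)$, such that $A^v\not\equiv_\kappa B^{v'}$ for every $v'\in V(B)$.*

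*Proof.* Let $A_0,B_0$ be the rooted graphs of Lemma 2. Choose tuples $\bar u,\bar u'$ of distinct non-root vertices, of maximum length, with $(A_0,\bar u)\equiv_\kappa(B_0,\bar u')$. Since $A_0\not\simeq B_0$, some non-root vertex $v$ of $A_0$ is not in $\bar u$.

Attach a pendant path with $i$ new vertices to $u_i$ and to $u_i'$, for each $i$. The resulting unattributed rooted graphs $A,B$ are equivalent by (W2) and (W3).

The new vertices are exactly the non-root vertices of degree at most two. So 1-WL recognizes them, and it recognizes each $u_i,u_i'$ by the length of the attached path. If $A^v\equiv_\kappa B^{v'}$, then (W2) would give $(A_0,\bar u,v)\equiv_\kappa(B_0,\bar u',v')$, contradicting maximality. ∎

*Proof of Theorem 3.* The graphs $A,B$ of Lemma 7 form a blind pair of $\mathrm{WL}_\kappa$. Let $w$ be the word built from them for $\mathrm{Del}(\mathrm{WL}_\kappa)$ in Appendix B.3. Obtain $G$ and $H$ by attaching a pendant path with $m=|V(F(w))|$ vertices to the roots of $F^+(w)$ and $F^-(w)$. These graphs are connected, unattributed and of maximum degree at most four. By Appendix B.3, $\mathrm{Del}(\mathrm{WL}_\kappa)$ does not distinguish them.

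Mark the vertex $v$ of Lemma 7 in slot 0 of $G$. Suppose that $G^v\equiv_\kappa H^{v'}$ for some $v'$.

The free end of the added path is the only vertex at distance $m$ from the vertices of degree at least three. Hence 1-WL recognizes that path and the root. By Lemma 4, it also recognizes the sockets, slot roots and slot vertices.

Give each socket, as its type, the $\kappa$-WL class of its rooted slot, including the mark if present. By (W2) and (W4), $\kappa$-WL recognizes these types. So $H^{v'}$ has a slot equivalent to $A^v$. By weight, this slot is $A$ or $B$, and Lemma 7 excludes $B$. Thus $v'$ lies in slot 0, and the sockets have the same types in $G^v$ and $H^{v'}$, position by position.

The graphs $Y_0,\dots,Y_h$ are pairwise non-interchangeable, so their classes differ by (W3). The class of $A^v$ differs from all of these because it contains the mark. The types therefore satisfy $(*)$.

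Now label the root and the sockets, forget the mark, and remove the added path. By (W2), the labeled graphs $F^+(w)$ and $F^-(w)$ are equivalent, contradicting Lemma 4.

Hence $\mathrm{WL}_\kappa(G^v)$ occurs in $\mathrm{Mark}(\mathrm{WL}_\kappa)(G)$ but not in $\mathrm{Mark}(\mathrm{WL}_\kappa)(H)$. The last assertion of the theorem follows from (W1). ∎

### C.3 Proof of Proposition 1

We choose a set $S$ separately in each component of $G$ that has an edge $uv$. Start with $I=\{u,v\}$. While some $x\in I$ has neighbors outside $I$, put exactly one of them in $S$ and add all of them to $I$. There are at most two such neighbors, since $x$ already has a neighbor in $I$.

Label $u$ and $v$ individually and flag $S$. By induction along this process, 1-WL gives every vertex of the component its own color. By (W1) with $t=2$, any graph that is 3-WL-equivalent to the flagged component is therefore isomorphic to it.

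If $\mathrm{Flag}(\mathrm{WL}_3)$ agrees on $G$ and $H$, then $G^S\equiv_3H^{S'}$ for some $S'$. The components of these two graphs can be paired into equivalent ones [9]. Paired components are isomorphic, so $G\simeq H$. ∎

### C.4 Proof of Theorem 4

Take $G=C$ and $H=C^f$ from Lemma 1. Let $\kappa\le\varepsilon n$, and let $\ell=n-k$ be the number of deleted vertices.

Suppose first that $\ell\le\varepsilon n$. Then $G\equiv_{\kappa+\ell}H$. By (W1), the $\ell$-tuples of distinct vertices can be paired so that the labeled graphs are $\kappa$-WL-equivalent. By (W2), deleting paired tuples leaves equivalent cards. The two distributions are thus equal.

Now suppose that $\ell>\varepsilon n$. Fix one end $x$ of each base edge $e$. Call $e$ *cut* by a card $S$ if neither $(x,e,0)$ nor $(x,e,1)$ lies in $S$. In that case $C[S]=C^e[S]$. Let $\varphi_e:C^e\to H$ be the isomorphism from Lemma 1. Then
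$$G[S]\simeq H[\varphi_e(S)].$$
Since $\varphi_e$ preserves every outer pair, $S$ and $\varphi_e(S)$ cut the same edges. Order the base edges, and map $S$ to $\varphi_e(S)$ for the first edge $e$ that it cuts. This permutes the $k$-sets that cut some edge. The total variation distance is therefore at most the probability that no edge is cut.

The base edges specify $3n/20$ disjoint vertex pairs. Delete each vertex independently with probability $\ell/n$. No edge is cut with probability at most $(1-\varepsilon^2)^{3n/20}$. Exactly $\ell$ vertices are deleted with probability at least $1/(n+1)$, since $\ell$ is a mode of this binomial distribution. Conditioning on that event gives a uniformly random $k$-card. The distance is thus at most
$$(n+1)\,e^{-3\varepsilon^2n/20}\le e^{-\gamma n}$$
for $\gamma=\min\{\varepsilon,\varepsilon^2/10\}$ and large $n$.

Finally, couple the runs of a sampling procedure on $G$ and $H$. While their histories agree, they request the same card size, and the next samples can be coupled to differ with probability at most $e^{-\gamma n}$. A union bound over the $s$ samples completes the proof. ∎
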